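# Unbiased and Positive Definite Estimation of the Hessian Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic second-order methods estimate the inverse of a Hessian in one of two ways. The series estimator of LiSSA is unbiased in the limit, but it can be indefinite and its cost grows with the condition number. The inverse of a sub-sampled Hessian is positive definite, but it is biased. We construct an estimator that is exactly unbiased and positive definite in every outcome. When the condition number is at least the logarithm of the dimension, its sample complexity is within a constant factor of that of any equally accurate estimator. Our main tool is a fixed distribution of complex sample weights that makes the inversion bias of a sub-sampled Hessian exponentially small, with no dependence on the dimension. No distribution of nonnegative real weights does this.

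## 1 Introduction

A Newton step for regularized empirical risk minimization needs the inverse of
$$H=\lambda I+\mathbf E[X],$$
where $X\succeq 0$ is the $d\times d$ Hessian of the loss at a random training example. Samples of $X$ are cheap, while $H$ is expensive.

Agarwal, Bullins and Hazan [ABH17] estimate $H^{-1}$ by the recursion $M_0=I$, $M_t=I+(I-\lambda I-X_t)M_{t-1}$. They argue that this estimator, LiSSA, is more natural than the sub-sampled inverse $(\lambda I+\frac1n\sum_jX_j)^{-1}$ and its variants [EM15], because its bias disappears as the recursion deepens. Bias matters because averaging over machines or repetitions cannot remove it.

LiSSA gives up a property of the sub-sampled inverse in return: its step need not be a descent direction. In the plane, let the factors $I-\lambda I-X_t$ be eleven projections onto the line at $120^\circ$, followed by one onto the line at $60^\circ$. Then $\mathbf e_1^\top M_{12}\mathbf e_1=1+\frac14-\frac{11}8<0$, and the sign persists for small $\lambda>0$. This raises a question that we have not found in the literature.

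> Can an estimator of $H^{-1}$ be exactly unbiased and always positive definite, and how many samples does it need?

The answer involves the condition number $\kappa=\|H\|/\lambda$ and a *leverage bound* $\tau$, meaning that $X\preceq\tau H$ almost surely. Both can be taken to be at most the component condition number $\hat\kappa=\sup\|\lambda I+X\|/\lambda$, and $\tau$ is often far smaller. For generalized linear models (GLMs) sampled by leverage scores, $\tau\le d$. We give three estimators.

*Positive LiSSA*: Averaging the iterates of LiSSA over a suitable random horizon gives both properties at the same cost per sample.

**Theorem 1.1 (Informal).** *Positive LiSSA is exactly unbiased and always positive definite. It reaches relative error $\varepsilon$ with $O(\hat\kappa/\varepsilon^2)$ expected samples. For GLMs it is applied to a vector in $O(d)$ time per sample.*

*Complex-Sample*: This estimator multiplies each sample by an independent complex weight $w_j$, inverts, and keeps the real part. The law of the weights does not depend on the data or on any parameter.

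**Theorem 1.2 (Informal).** *With $n$ expected samples, the matrix $\operatorname{Re}\,(\lambda I+\frac1n\sum_jw_jX_j)^{-1}$ is always positive definite, and in every dimension its relative bias is at most*
$$\kappa e^{-n/\tau}+2e^{-n/(2\tau)}.$$
*For every law of nonnegative real weights, the worst-case relative bias is $\Omega(\tau/n)$.*

*Exact-Sample*: Our main result removes the remaining bias.

**Theorem 1.3 (Informal).** *Exact-Sample is exactly unbiased, and in every outcome it is spectrally within a factor $4$ of the sub-sampled inverse. It reaches relative error $\varepsilon$ with*
$$O\big(\tau(\varepsilon^{-2}+\log\kappa+\log\log d)\big)$$
*expected samples. Any estimator with this error, even a biased or indefinite one, needs $\Omega(\tau(\varepsilon^{-2}+\log\kappa))$.*

The precise statements are Theorems 3.1, 4.3, 5.1, 6.1 and 6.3.

### 1.1 Overview of Techniques

*Positive LiSSA*: Every factor in the recursion is a contraction, so a telescoping inequality makes the average of the iterates positive. Averaging damps the $k$th term of the series. We choose the horizon so that the expected damping is geometric, and cancel it by rescaling the factors.

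*Complex-Sample*: We choose weights with $\operatorname{Re}w\ge0$ whose Laplace transform is *exactly* $1-s$ on an interval. The first property gives positivity. The second implies that the weighted sample $\hat H$ satisfies $\mathbf E e^{-t\hat H}=e^{-tH}$ up to a time of order $n/\tau$, in coordinates where $H=I$. Since $\hat H^{-1}=\int_0^\infty e^{-t\hat H}dt$, all the bias comes from later times.

To control those times, we represent the average over the weights by a transport equation on a cube, with one coordinate per sample. The flow through the $j$th face is governed by the solution with sample $j$ deleted. This exact leave-one-out identity gives exponential decay with no dimension factor.

*Exact-Sample*: We telescope over growing sample sizes. When a sample passes a leverage test, its correction term is too small to destroy positivity. When it fails, the correction is deferred to the next sample size.

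### 1.2 Comparison with Related Work

*Inversion Bias*: Dereziński, Liao, Dobriban and Mahoney [DLDM21] reduce the bias of inverted sketches by a scalar rescaling. They show that this succeeds for certain sparse projections and fails for row sampling. Niu, Liao, Ling and Mahoney [NLLM25] handle row sampling with real weights computed from leverage scores, and Zhang and Pilanci [ZP23] use shrinkage. These guarantees leave a polynomially small bias. Determinantal averaging [DM19] is consistent as the number of machines grows, and its analysis uses $\tilde O(\tau d)$ samples per machine. Corollary 4.4 uses $\tilde O(\tau)$. Volume sampling gives exact unbiasedness [DWH22], but it needs dependent samples, which are generated from the whole data set or from a given approximation of $H$.

*Unbiased Monte Carlo*: Random truncation and multilevel randomization [RG15, BG15] remove bias by adding signed corrections, which can destroy positivity. Variants of the series estimator remain under study [BPKR26]. One can also run LiSSA in the coordinates of a pilot sample. That makes the bias small, but it gives neither positivity nor exactness, since the pilot can fail. For scalars, Jacob and Thiery [JT15] show that nonnegativity is a real obstruction to unbiased estimation. Our deferred corrections are modeled on the Bernoulli factories of [NP05, LKPR11].

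| Estimator | Samples | Bias | Always positive |
|---|---|---|---|
| LiSSA [ABH17] | $\tilde O(\hat\kappa^3)$ | vanishes with depth | no |
| Sub-sampled inverse | $n$ | $\Omega(\tau/n)$ | yes |
| Corrected sampling [NLLM25] | $n$, with leverage scores | polynomially small | yes |
| Positive LiSSA | $O(\hat\kappa)$ | $0$ | yes |
| Complex-Sample | $n$ | $\kappa e^{-n/\tau}+2e^{-n/(2\tau)}$ | yes |
| Exact-Sample | $O(\tau\log(\kappa\log d))$ | $0$ | yes |

*Table 1: Estimators of $H^{-1}$. Explicit sample counts are for constant error. The bound for LiSSA is for a high-probability guarantee, and ours are in mean square.*

*Sources of the Ideas*: Stefanski [Ste89] cancels Gaussian measurement noise by adding imaginary noise. That a Cauchy average turns an imaginary perturbation into a real one goes back to Lloyd [Llo69], and it underlies [ALL23]. A related transport representation appears in [JLY24]. Characteristic functions that are linear near zero are classical [Pol49]. Section 3 uses iterate averaging as in [PJ92, BM13]. What we add is a weight law that cancels the sampling noise of an unknown distribution, and the leave-one-out analysis of its effect.

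### 1.3 Discussion

Complex-Sample costs one complex matrix inversion and does not need to know $\tau$. Exact-Sample needs $\tau$ and uses exact averages over weights and sub-samples. We bound its sample complexity and make no claim about its running time. Its upper and lower bounds match when $\kappa\ge\log d$. We do not know whether the $\log\log d$ term is needed otherwise.

### 1.4 Organization of the Paper

Section 2 fixes the model. Sections 3, 4 and 5 treat the three estimators in turn, and Section 6 proves the lower bounds. The appendix constructs one of the weight laws.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mathbf x\|_A^2=\mathbf x^\top A\mathbf x$, and $s_+=\max(s,0)$. For real symmetric matrices $A\succ0$ and $A'$,
$$0\prec\operatorname{Re}\,(A+iA')^{-1}=(A+A'A^{-1}A')^{-1}\preceq A^{-1}.\tag{1}$$
Also $\|e^{-t(A+iA')}\|\le e^{-t\lambda_{\min}(A)}$ for $t\ge0$.

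### 2.1 Definition of the Model

An estimator knows $\lambda$ and draws independent samples from an unknown law $\mu$. It may use randomness and may stop adaptively. It returns a real symmetric matrix $Y$. With $\tilde Y=H^{1/2}YH^{1/2}$, define
$$\operatorname{bias}(Y)=\|\mathbf E\tilde Y-I\|,\qquad \operatorname{err}(Y)^2=\sup_{\|\mathbf u\|=1}\mathbf E\|(\tilde Y-I)\mathbf u\|^2 .$$
On a quadratic with Hessian $H$, the step $\mathbf x^+=\mathbf x-Y\nabla f(\mathbf x)$ then satisfies $\mathbf E\|\mathbf x^+-\mathbf x^*\|_H^2\le\operatorname{err}(Y)^2\|\mathbf x-\mathbf x^*\|_H^2$.

*Assumptions*: Outside Section 3 we fix $\kappa,\tau\ge2$ and scale so that $\lambda=1/\kappa$. The class $\mathcal P(\kappa,\tau)$ consists of all laws with $H\preceq I$ and $0\preceq X\preceq\tau H$ almost surely.

*Poisson Samples*: A *sample of rate $n$* is $D=(X_1,\dots,X_N)$, where $N$ is Poisson with mean $n$. We write
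$$B_n(D)=\lambda I+\frac1n\sum_jX_j.$$
A *$\theta$-thinning* of $D$ keeps each element independently with probability $\theta$, and it is a sample of rate $\theta n$. Splitting $D$ uniformly at random into $k$ parts gives independent samples of rate $n/k$. The Mecke formula says that for a function $F$ that ignores the order of the sample,
$$\mathbf E\sum_jF(X_j,D\setminus j)=n\,\mathbf E F(X,D),\tag{2}$$
where $X\sim\mu$ is independent of $D$. See [LP17] for these facts.

*Matrix Concentration*:

**Theorem 2.1 (Matrix Chernoff, [Tro12]).** *Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $\eta\in[0,1]$.*

- *If $\mathbf E\Sigma\succeq\alpha I$, then $\Pr[\lambda_{\min}(\Sigma)\le(1-\eta)\alpha]\le de^{-\eta^2\alpha/(2b)}$.*
- *If $\mathbf E\Sigma=I$, then $\Pr[\lambda_{\max}(\Sigma)\ge1+\eta]\le de^{-\eta^2/(3b)}$.*

A deterministic summand of any norm is allowed, since it can be cut into small pieces. The bounds hold for Poisson sums by binomial approximation.

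## 3 Positive LiSSA

In this section we scale as in [ABH17], so that $\lambda I+X\preceq I$ and $\hat\kappa=1/\lambda$.

### 3.1 Algorithm

**Algorithm 1: Positive LiSSA.** Input: $\varepsilon\in(0,1]$.

1. Set $\beta=\varepsilon^2\lambda/32$ and $\gamma=1-\beta$. Draw $N\ge1$ with $\Pr[N=j]=\beta^2j\gamma^{j-1}$.
2. Set $M_0=I$. For $t=1,\dots,N-1$, set $W_t=(X_t+(\lambda-\beta)I)/\gamma$ and $M_t=I+(I-W_t)M_{t-1}$.
3. Set $Z=\frac1N\sum_{t<N}M_t$ and return $Y=(Z+Z^\top)/2$.

Reversing the order of the samples turns $Z$ into $Z^\top$. So $Y\mathbf g$ is computed by two sweeps of Hessian-vector products.

### 3.2 Main Theorem

**Theorem 3.1.** *Algorithm 1 satisfies $\mathbf EY=H^{-1}$ and $\operatorname{err}(Y)\le\varepsilon$, and $Y\succeq I/2$ in every outcome. It uses at most $64\hat\kappa/\varepsilon^2$ samples in expectation.*

*Proof.* Let $\bar W=\mathbf EW_t$. Then $0\preceq W_t\preceq I$, $\bar W\succeq H/2$ and $I-\bar W=(I-H)/\gamma$. Direct summation gives $\mathbf EN\le2/\beta$, $\mathbf E[1/N]=\beta$ and $\mathbf E(1-k/N)_+=\gamma^k$. Therefore
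$$\mathbf EZ=\sum_{k\ge0}\mathbf E(1-k/N)_+\,(I-\bar W)^k=\sum_{k\ge0}(I-H)^k=H^{-1}.$$

Fix $\mathbf g$ and run the recursion one extra step. Put $\mathbf u_t=M_t\mathbf g$ and $\mathbf v_t=\mathbf u_t-\mathbf g$, so that $\mathbf v_0=0$ and $\mathbf v_{t+1}=(I-W_{t+1})\mathbf u_t$. Then
$$\|\mathbf v_{t+1}\|^2+\|\mathbf u_t\|^2_{W_{t+1}}\le\|\mathbf u_t\|^2=\|\mathbf v_t\|^2+2\mathbf g^\top\mathbf u_t-\|\mathbf g\|^2 .$$
Summing over $t<N$ gives
$$\|\mathbf v_N\|^2+\sum_{t<N}\|\mathbf u_t\|^2_{W_{t+1}}+N\|\mathbf g\|^2\le2N\,\mathbf g^\top Z\mathbf g,\tag{3}$$
which proves $Y\succeq I/2$.

For the error, normalize $\mathbf g^\top H^{-1}\mathbf g=1$. Given $N$, the right side of (3) has mean at most $2N\mathbf g^\top\bar W^{-1}\mathbf g\le4N$. Summing $\mathbf v_{t+1}-\mathbf v_t=\mathbf g-W_{t+1}\mathbf u_t$ yields
$$N(\bar WZ\mathbf g-\mathbf g)=\sum_{t<N}(\bar W-W_{t+1})\mathbf u_t-\mathbf v_N .$$
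Given $N$, the sum is a martingale, and its $t$th increment has second moment at most $\mathbf E\|\mathbf u_t\|^2_{W_{t+1}}$. So (3) gives $\mathbf E\|\bar WZ\mathbf g-\mathbf g\|^2\le8\,\mathbf E[1/N]=8\beta$.

The matrices $\bar W$ and $H$ commute, and $H\bar W^{-2}\preceq(4/\lambda)I$. The mean minimizes mean squared distance, so
$$\mathbf E\|Z\mathbf g-H^{-1}\mathbf g\|_H^2\le\mathbf E\|Z\mathbf g-\bar W^{-1}\mathbf g\|_H^2\le32\beta/\lambda=\varepsilon^2 .$$
Since $Z^\top$ has the same law as $Z$, the bound holds for $Y$. ∎

## 4 Complex-Sample: Bias Reduction through Complex Weights

### 4.1 Estimators for the Hessian Inverse

We use two weight laws. The *Fejér weight* is $w=i\xi$, where $\xi$ has density $(1-\cos\xi)/(\pi\xi^2)$. It satisfies $\mathbf Ee^{-sw}=(1-s)_+$ for $s\ge0$, and it gives the better bias bound. The *shifted weight* has a positive real part, which controls the variance of a single draw. The appendix gives its density.

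**Lemma 4.1 (Shifted Weight).** *There are a symmetric real random variable $\xi$ and a random variable $\rho\in(0,4]$ with $\mathbf E\rho=1$ such that $w=\frac12+i\xi$ satisfies $\mathbf Ee^{-sw}=\mathbf E(1-\rho s)_+$ for all $s\ge0$.*

Set $\sigma=1$ for the Fejér weight and $\sigma=\frac14$ for the shifted weight. In both cases
$$\mathbf Ee^{-sw}=1-s\qquad(0\le s\le\sigma).\tag{4}$$

**Definition 4.2 (Complex-Sample).** For a sample $D$ of rate $n$ and independent weights $w_j$, let
$$Y_n=\operatorname{Re}\Big(\lambda I+\frac1n\sum_jw_jX_j\Big)^{-1},\qquad \bar Y_n(D)=\mathbf E_w[Y_n].$$

By (1), $0\prec Y_n\preceq\kappa I$. The average $\bar Y_n$ can be approximated by redrawing the weights, which uses no new samples.

### 4.2 Main Theorem

**Theorem 4.3.** *Let $\mu\in\mathcal P(\kappa,\tau)$ and $T=\sigma n/\tau$. For either weight law:*

1. $\operatorname{bias}(Y_n)\le\kappa e^{-T}+2e^{-T/2}$.
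2. $\operatorname{err}(\bar Y_n)\le4/\sqrt T+\kappa e^{-T/2}$.

*For shifted weights and every $D$, we also have:*

3. $Y_n\preceq2B_n(D)^{-1}$ *and* $\bar Y_n(D)\succeq\frac12B_n(D)^{-1}$.

**Corollary 4.4.** *Suppose that each of $q$ machines computes one copy of $Y_n$, with shifted weights and $n\ge8\tau\ln(8d\kappa^2q)$. The average of the copies is positive definite and has error at most $\sqrt{5/q}$.*

*Proof.* By Theorem 2.1, $B_n\succeq H/2$ except with probability $de^{-T/2}$. On that event, part 3 gives $\tilde Y_n^2\preceq4\tilde Y_n$. Otherwise $\|\tilde Y_n\|\le\kappa$. Part 1 gives $\operatorname{bias}(Y_n)\le1/(4q)$, so
$$\operatorname{err}(Y_n)^2\le3+2\operatorname{bias}(Y_n)+d\kappa^2e^{-T/2}\le4.$$
The squared error of the average is at most $4/q+\operatorname{bias}(Y_n)^2$. ∎

We prove the theorem from two lemmas, whose proofs follow in Section 4.3. For real symmetric $\Lambda,V_1,\dots,V_N\succeq0$, define
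$$R(t)=\mathbf E_w\exp\Big(-t\Big(\Lambda+\sum_jw_jV_j\Big)\Big).$$
This matrix is real and symmetric, because $w$ and $\bar w$ have the same law. If $\Lambda\succ0$, then $\int_0^\infty R(t)dt=\mathbf E_w\operatorname{Re}\,(\Lambda+\sum_jw_jV_j)^{-1}$.

**Lemma 4.5 (Change of Weights).**

(a) *The function $R$ for shifted weights is the average, over independent $\rho_j$, of the function $R$ for Fejér weights and the matrices $\rho_jV_j$.*

(b) *Let $S$ be a $\theta$-thinning of the indices, and define $R_S$ from the matrices $V_j/\theta$, $j\in S$. Then $\mathbf E_SR_S(t)=R(t)$ whenever $t\max_j\|V_j\|\le\theta\sigma$.*

In the next lemma, $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product on the unit cube. A superscript $(j)$ marks the same object for the list with $V_j$ deleted.

**Lemma 4.6 (Transport).** *Use Fejér weights and fix a unit vector $\mathbf u$. To every list $\Lambda,V_1,\dots,V_N$ one can assign functions $\Psi_t:[0,1]^N\to\mathbb R^d$, symmetrically in the $V_j$, whose energy $\mathcal E(t)=\langle\Psi_t,\Psi_t\rangle$ satisfies $\mathcal E(0)=1$ and the following.*

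(a) $\|R(t)\mathbf u\|^2\le\mathcal E(t)$ *and* $|\mathbf u^\top R(2t)\mathbf u|\le\mathcal E(t)$.

(b) $\mathcal E(t)\le e^{-2\lambda_{\min}(\Lambda)(t-s)}\mathcal E(s)$ *for* $t\ge s$.

(c) *While $t\max_j\|V_j\|<1$,*
$$R'=-\Lambda R-\sum_jV_jR^{(j)},\qquad \mathcal E'=-2\langle\Psi_t,\Lambda\Psi_t\rangle-\sum_j\langle\Psi_t^{(j)},V_j\Psi_t^{(j)}\rangle .$$

(d) *If $\Lambda\succ0$, then $\int_0^\infty R(t)dt\succeq\frac12(\Lambda+\sum_jV_j)^{-1}$.*

*Proof of Theorem 4.3.* We begin with Fejér weights. Put
$$\Lambda=\lambda H^{-1},\qquad V_j=\tfrac1nH^{-1/2}X_jH^{-1/2}.$$
Then $\Lambda\succeq I/\kappa$, $\|V_j\|\le1/T$ and $n\mathbf EV_j=I-\Lambda$. Moreover $H^{1/2}\bar Y_nH^{1/2}=\int_0^\infty R(t)dt$.

Let $a(t)=\mathbf E\,\mathcal E(t)$. The right sides in Lemma 4.6(c) are bounded by $2+N/T$, so we may take expectations. By (2), for $t<T$,
$$(\mathbf ER)'=-\mathbf ER,\qquad a'=-\mathbf E\langle\Psi_t,(I+\Lambda)\Psi_t\rangle\le-a .$$
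Together with Lemma 4.6(b), this gives
$$\mathbf ER(t)=e^{-t}I\ \text{ and }\ a(t)\le e^{-t}\quad(t\le T),\qquad a(t)\le e^{-T-2(t-T)/\kappa}\quad(t\ge T).\tag{5}$$

*Bias*: By (5) and the second bound in Lemma 4.6(a),
$$\Big|\int_0^\infty\mathbf u^\top\mathbf ER(t)\mathbf u\,dt-1\Big|\le e^{-T}+\int_T^\infty a(t/2)\,dt\le e^{-T}+2(e^{-T/2}-e^{-T})+\kappa e^{-T}.$$
This proves part 1.

*Error*: Fix $0<t\le T$, and split $D$ at random into $k=\lfloor T/t\rfloor\ge T/(2t)$ parts. By Lemma 4.5(b), $R(t)\mathbf u$ is the conditional expectation, given $D$, of the average of the corresponding vectors for the $k$ parts. These vectors are independent. Each has second moment at most $e^{-t}$, by Lemma 4.6(a) and (5) at rate $n/k$. Hence
$$\mathbf E\|R(t)\mathbf u-e^{-t}\mathbf u\|^2\le\frac{2t}Te^{-t}.$$
Minkowski's inequality now gives
$$\operatorname{err}(\bar Y_n)\le\int_0^T\sqrt{2t/T}\,e^{-t/2}dt+e^{-T}+\int_T^\infty e^{-T/2-(t-T)/\kappa}dt\le2\sqrt{\pi/T}+e^{-T}+\kappa e^{-T/2}.$$
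Part 2 follows, because $\sqrt Te^{-T}\le0.43$.

*Shifted Weights*: The law of $\rho X$ lies in $\mathcal P(\kappa,4\tau)$ and has the same $H$. By Lemma 4.5(a), $\bar Y_n$ is a conditional expectation of the averaged Fejér estimator for this law. Conditioning preserves the bias and does not increase the error, so parts 1 and 2 carry over.

The upper bound in part 3 follows from (1), since the weighted sum has real part at least $B_n/2$. For the lower bound, Lemma 4.6(d) and operator convexity of the inverse give
$$\bar Y_n\succeq\tfrac12\mathbf E_\rho\Big(\lambda I+\frac1n\sum_j\rho_jX_j\Big)^{-1}\succeq\tfrac12B_n^{-1}.\qquad∎$$

**Remark 4.7.** For $\Lambda=0$, the first equation of Lemma 4.6(c) is solved by the average of $\prod_j(I-tV_{\pi(j)})$ over all permutations $\pi$. So averaging over the weights amounts to averaging a product of LiSSA factors over all orders of the sample.

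### 4.3 The Transport Equation

Both lemmas use the following fact. For any $A\in\mathbb C^{d\times d}$, $V\succeq0$ and $t\ge0$, there is a finite matrix-valued measure $\nu$ on $[0,t\|V\|]$ with
$$e^{-t(A+wV)}=\int e^{-sw}\,\nu(ds)\qquad\text{for all }w\in\mathbb C.\tag{6}$$
To see this, write the Dyson series
$$e^{-t(A+wV)}=\sum_{k\ge0}(-1)^k\int_{t_0+\dots+t_k=t}e^{-t_0wV}Ae^{-t_1wV}\cdots Ae^{-t_kwV},$$
and expand each factor $e^{-t_lwV}$ in the eigenprojections of $V$. Every resulting term is $e^{-sw}$, with $0\le s\le t\|V\|$, times a matrix that does not depend on $w$. The total mass is at most $\sum_kd^{k+1}(t\|A\|)^k/k!<\infty$.

*Proof of Lemma 4.5.* Fix all weights except $w_j$. By (6), the expectation over $w_j$ depends only on the values $\mathbf Ee^{-sw_j}$ for $0\le s\le t\|V_j\|$. All the exponentials have norm at most $1$. So we may replace the weights, one at a time, by others with nonnegative real part and the same values.

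For (a), the weight $i\rho\xi$, with $\xi$ drawn from the Fejér density, has Laplace transform $\mathbf E(1-\rho s)_+$. For (b), the weight $\mathbf 1_{j\in S}\,w_j/\theta$ has Laplace transform $1-\theta+\theta(1-s/\theta)=1-s$ for $s\le\theta\sigma$, by (4). ∎

*Proof of Lemma 4.6.* Let $Q=[0,1]^N$, and let $F_j$ be its face $\{y_j=1\}$. Let $U_t$ be the Fourier multiplier $\exp(-t(\Lambda+i\sum_j\xi_jV_j))$ on $L^2(\mathbb R^N;\mathbb C^d)$. These operators form a contraction semigroup and preserve real functions. Define $\Psi_t=U_t(\mathbf 1_Q\mathbf u)$, and take its restriction to $Q$ as the function in the statement. The Fejér density is $|\widehat{\mathbf 1_{[0,1]}}|^2/(2\pi)$, so Plancherel's theorem gives
$$R(t)\mathbf u=\int_Q\Psi_t .\tag{7}$$

*Boundary Values*: Take a smooth $h$ with $0\le h\le1$ that is supported in $[0,1+\delta]$ and equals $1$ on $[\delta,1]$. Put $\Phi_t=U_t(h^{\otimes N}\mathbf u)$. As $\delta\to0$, $\Phi_t\to\Psi_t$ in $L^2$, uniformly in $t$. The function $\Phi$ is smooth and solves
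$$\partial_t\Phi=-\Lambda\Phi-\sum_jV_j\,\partial_{y_j}\Phi .\tag{8}$$

Take the Fourier transform in every variable except $y_j$. By (6), $U_t$ then acts in $y_j$ as convolution with a measure on $[0,t\|V_j\|]$. The total integral of this measure is the multiplier with $V_j$ deleted. It follows that
$$\Phi_t=0\ \text{ where }y_j\le0,\qquad \Phi_t|_{y_j=1}=\Phi_t^{(j)}\ \text{ if }t\|V_j\|\le1-\delta.\tag{9}$$

*Part (a)*: The first bound is (7) with Cauchy–Schwarz. For the second, note that $U_t^*$ has the multiplier of $U_t$ with $\xi$ replaced by $-\xi$. Thus $U_t^*(\mathbf 1_Q\mathbf u)(\mathbf y)=\Psi_t(\mathbf 1-\mathbf y)$, and
$$\mathbf u^\top R(2t)\mathbf u=\int_{\mathbb R^N}\Psi_t(\mathbf 1-\mathbf y)^\top\Psi_t(\mathbf y)\,d\mathbf y .$$
By (9), $\Psi_t$ is supported in the nonnegative orthant, so the integrand vanishes outside $Q$. Cauchy–Schwarz finishes the proof.

*Parts (b) and (c)*: Integrate (8) over $Q$, first alone and then against $2\Phi$. The faces $\{y_j=0\}$ contribute nothing, so
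$$\frac d{dt}\int_Q\Phi=-\Lambda\int_Q\Phi-\sum_jV_j\int_{F_j}\Phi,\qquad \frac d{dt}\int_Q\|\Phi\|^2=-2\int_Q\|\Phi\|_\Lambda^2-\sum_j\int_{F_j}\|\Phi\|_{V_j}^2 .$$
Dropping the face terms in the second equation and letting $\delta\to0$ gives (b). For (c), substitute (9) on each face, integrate in time, and let $\delta\to0$. The limiting integrands are continuous in time.

*Part (d)*: The function $G=\int_0^\infty\Phi_t\,dt$ is smooth and vanishes where some $y_j\le0$. It solves $\Lambda G+\sum_jV_j\partial_{y_j}G=h^{\otimes N}\mathbf u$. Put
$$B=\Lambda+\sum_jV_j,\qquad \Gamma=\int_Q\|G\|_\Lambda^2+\sum_j\int_{F_j}\|G\|_{V_j}^2.$$
Integrating the equation against $G$ gives $\int_Qh^{\otimes N}\mathbf u^\top G\ge\Gamma/2$. Integrating it against the constant $\mathbf z=B^{-1}\mathbf u$ gives
$$\|\mathbf z\|_B^2\int_Qh^{\otimes N}=\int_Q\mathbf z^\top\Lambda G+\sum_j\int_{F_j}\mathbf z^\top V_jG\le\|\mathbf z\|_B\sqrt\Gamma .$$
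Combine the two bounds and let $\delta\to0$. By (7), $\int_0^\infty\mathbf u^\top R(t)\mathbf u\,dt\ge\frac12\mathbf u^\top B^{-1}\mathbf u$. ∎

## 5 Exact-Sample: Removing the Remaining Bias

This section uses shifted weights.

### 5.1 Algorithm

Let $r=\ln(ed)$ and $n=C_0\tau(\varepsilon^{-2}+\ln(\kappa r))$, where $C_0$ is a large absolute constant. Define rates and probabilities by
$$n_0=n,\quad p_0=1-\frac1{3r},\qquad n_\ell=2^\ell rn,\quad p_\ell=\frac{4^{-\ell}}r\quad(\ell\ge1).$$
Let $q_\ell=p_0+\dots+p_{\ell-1}$. For $\ell\ge1$, call a finite list $D$ *$\ell$-good* if
$$B_{n_\ell}(D)\preceq(1+\tfrac1\ell)I\qquad\text{and}\qquad X_j\preceq(1+\tfrac1\ell)\,\tau B_{n_\ell}(D)\ \text{ for all }j.$$
Let $\chi_\ell(D)$ be the indicator of this property, and set $\chi_0=1$.

The correction terms are $K_0=0$ and
$$K_\ell(D)=q_\ell\Big(\bar Y_{n_\ell}(D)-\mathbf E_S\bar Y_{n_{\ell-1}}(S)\Big)+\mathbf E_S\big[(1-\chi_{\ell-1}(S))K_{\ell-1}(S)\big],\tag{10}$$
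where $S$ is an $(n_{\ell-1}/n_\ell)$-thinning of $D$. The last term is the correction deferred from the previous level.

**Algorithm 2: Exact-Sample.** Input: $\kappa$, $\tau$ and $\varepsilon\in(0,1]$.

1. Draw a level $L$ with $\Pr[L=\ell]=p_\ell$.
2. Draw a sample $D$ of rate $n_L$.
3. Return $Y=\bar Y_{n_L}(D)+\chi_L(D)K_L(D)/p_L$.

### 5.2 Main Theorem

**Theorem 5.1.** *Algorithm 2 uses at most $2n$ samples in expectation. In every outcome,*
$$\tfrac14B_{n_L}(D)^{-1}\preceq Y\preceq\tfrac94B_{n_L}(D)^{-1}.$$
*For every $\mu\in\mathcal P(\kappa,\tau)$, it satisfies $\mathbf EY=H^{-1}$ and $\operatorname{err}(Y)\le\varepsilon$.*

The proof needs a version of the bias bound for a fixed data set. We prove it after the theorem.

**Lemma 5.2.** *Fix $D$ and $m$, and let $B=B_m(D)$. Suppose that $B\preceq2I$ and that $X_j\preceq2\tau B$ for all $j$. If $S$ is a $\theta$-thinning of $D$ with $\theta\le\frac12$, then*
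$$\|\bar Y_m(D)-\mathbf E_S\bar Y_{\theta m}(S)\|\le4\kappa^2\Big(e^{-\theta m/(32\tau)}+d\,e^{-m/(32\tau)}\Big)^{1/2}.$$

*Proof of Theorem 5.1.* The expected sample size is $\sum_\ell p_\ell n_\ell\le2n$. Since $0\preceq\bar Y\preceq\kappa I$, induction on (10) gives $\|K_\ell\|\le\ell\kappa$ for every input. We will also use that $de^{-rx}\le e^{-x}$ for $x\ge1$.

*Size of the Correction*: Let $D$ be $\ell$-good with $\ell\ge1$. Since $n_{\ell-1}\ge\ell n$, Lemma 5.2 bounds the first term of (10) by $6\kappa^2e^{-\ell n/(64\tau)}$.

The second term vanishes for $\ell=1$, so let $\ell\ge2$. Suppose that
$$(1-\ell^{-2})B_{n_\ell}(D)\preceq B_{n_{\ell-1}}(S)\preceq(1+\ell^{-2})B_{n_\ell}(D).$$
Then $S$ is $(\ell-1)$-good, because $(1+\frac1\ell)/(1-\ell^{-2})=1+\frac1{\ell-1}$. In coordinates where $B_{n_\ell}(D)=I$, the middle matrix has mean $I$, and its random summands have norm at most $2\tau/n_{\ell-1}$. By Theorem 2.1, the two inequalities fail with probability at most
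$$2d\exp\Big(-\frac{2^{\ell-1}rn}{6\ell^4\tau}\Big)\le2e^{-c\ell n/\tau},$$
for an absolute constant $c\in(0,\frac1{64}]$ and large $C_0$. Altogether, for $C_0$ large enough,
$$\|K_\ell(D)\|\le8\ell\kappa^2e^{-c\ell n/\tau}\le\varepsilon p_\ell/8 .\tag{11}$$

*Positivity and Error*: The correction is nonzero only for good $D$, and then $B_{n_L}^{-1}\succeq I/2$. By (11), the correction lies between $-\frac14B_{n_L}^{-1}$ and $\frac14B_{n_L}^{-1}$. The spectral bounds now follow from Theorem 4.3(3). Theorem 4.3(2) gives $\operatorname{err}(\bar Y_{n_\ell})\le\varepsilon/2$ at every level. Since $H\preceq I$, the correction adds at most $\varepsilon/8$ to the error.

*Unbiasedness*: Let $A_\ell=\mathbf E\bar Y_{n_\ell}$ and $\Delta_\ell=\mathbf E[(1-\chi_\ell)K_\ell]$, both for a sample of rate $n_\ell$. The thinning in (10) is a sample of rate $n_{\ell-1}$. So for $\ell\ge1$, the contribution of level $\ell$ to $\mathbf EY$ is
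$$p_\ell A_\ell+\mathbf E[\chi_\ell K_\ell]=(q_{\ell+1}A_\ell-\Delta_\ell)-(q_\ell A_{\ell-1}-\Delta_{\ell-1}).$$
Level $0$ contributes $q_1A_0$, and $\Delta_0=0$. The output is bounded, so we may sum over levels to obtain
$$\mathbf EY=\lim_{k\to\infty}(q_{k+1}A_k-\Delta_k).$$

Here $q_{k+1}\to1$, and $A_k\to H^{-1}$ by Theorem 4.3(1). A sample of rate $n_k$ is $k$-good whenever $B_{n_k}$ lies between $(1-\frac1{k+1})H$ and $(1+\frac1{k+1})H$. Theorem 2.1 therefore gives
$$\|\Delta_k\|\le2k\kappa d\exp\Big(-\frac{n_k}{3\tau(k+1)^2}\Big)\longrightarrow0 .$$
Hence $\mathbf EY=H^{-1}$. ∎

*Proof of Lemma 5.2.* Put
$$\Lambda=\lambda B^{-1},\qquad V_j=\tfrac1mB^{-1/2}X_jB^{-1/2},\qquad T=\frac{\theta m}{8\tau}.$$
Then $\Lambda+\sum_jV_j=I$, $\Lambda\succeq I/(2\kappa)$ and $\|V_j\|\le2\tau/m$. By Lemma 4.5(b), $R$ and $\mathbf E_SR_S$ agree on $[0,T]$. Since $\|B^{-1}\|\le\kappa$, the norm in the statement is at most
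$$\kappa\int_T^\infty\big(\|R(t)\|+\|\mathbf E_SR_S(t)\|\big)\,dt.\tag{12}$$
The weights have real part $\frac12$, so $\|R(t)\|\le e^{-t/2}$.

For $R_S$, use Lemma 4.5(a) to pass to Fejér weights and the matrices $\rho_jV_j/\theta$, $j\in S$. These have norm at most $1/T$. Let $a(t)$ be the expected energy from Lemma 4.6.

The factor $\mathbf 1_{j\in S}\,\rho_j/\theta$ has mean $1$ and is independent of $\Psi^{(j)}$, the solution for $S\setminus\{j\}$. Also $\Psi^{(j)}=\Psi$ when $j\notin S$. So for $t<T$,
$$a'=-2\mathbf E\langle\Psi_t,\Lambda\Psi_t\rangle-\sum_j\mathbf E\langle\Psi_t^{(j)},V_j\Psi_t^{(j)}\rangle\le-\mathbf E\Big\langle\Psi_t,\Big(\Lambda+\sum_{j\notin S}V_j\Big)\Psi_t\Big\rangle .$$
The last matrix has mean at least $I/2$. By Theorem 2.1, it is at least $I/4$ except with probability at most $\delta=de^{-m/(32\tau)}$. The energy never exceeds $1$, so $a'\le-(a-\delta)/4$, and therefore $a(T)\le e^{-T/4}+\delta$.

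This holds for every unit vector $\mathbf u$. Lemma 4.6(a) and (b) then give
$$\|\mathbf E_SR_S(t)\|\le(e^{-T/4}+\delta)^{1/2}e^{-(t-T)/(2\kappa)}\qquad(t\ge T).$$
Thus (12) is at most $2\kappa e^{-T/2}+2\kappa^2(e^{-T/4}+\delta)^{1/2}$, which implies the claim. ∎

## 6 Lower Bounds

In this section $\kappa\ge8$ and $\tau\ge2$. All hard instances are scalar. They embed in any dimension by multiplying the samples by $\mathbf e_1\mathbf e_1^\top$ and reading the entry $Y_{11}$.

Let $\mu_0$ be the point mass at $0$, for which $H=1/\kappa$. For $k=1,2$, let $\mu_k$ give the value $(1-\lambda)\tau/k$ with probability $k/\tau$, and $0$ otherwise, so that $H=1$. All three laws lie in $\mathcal P(\kappa,\tau)$.

**Theorem 6.1.** *Let $\varepsilon\le\frac1{20}$. Suppose that an estimator has error at most $\varepsilon$ and uses at most $n$ expected samples, for every law in $\mathcal P(\kappa,\tau)$. Then*
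$$n\ge\max\Big\{\frac{\tau\ln\kappa}2,\ \frac{\tau}{800\,\varepsilon^2}\Big\}.$$

*Proof.* Under $\mu_0$, the inequalities of Markov and Chebyshev show that with probability at least $\frac14$ the estimator stops within $2n$ samples and returns $Y\ge\kappa/2$. Under $\mu_1$, the same runs have probability at least $\frac14(1-1/\tau)^{2n}\ge\frac14e^{-4n/\tau}$. Hence $\varepsilon^2\ge\frac14e^{-4n/\tau}(\kappa/4)^2$, which gives the first bound.

For the second, let $X=\tau/4$ with probability $p=1/\tau$ or $p'=(1+10\varepsilon)/\tau$, and $X=0$ otherwise. Both laws are in the class, and their Hessians satisfy $H'\ge(1+5\varepsilon)H$. So the events $|HY-1|\le2\varepsilon$ and $|H'Y-1|\le2\varepsilon$ are disjoint. Each has probability at least $\frac34$ under its own law. The relative entropy per sample is at most
$$\frac{(p-p')^2}{p'(1-p')}\le\frac{400\varepsilon^2}\tau.$$
Wald's identity and the data processing inequality give $400n\varepsilon^2/\tau\ge\frac12\ln3$. ∎

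Fejér weights reach bias $\frac12$ at rate $\tau(\ln\kappa+4)$. For large $\tau$ and $\kappa$, the next bound has the same leading term.

**Theorem 6.2.** *Suppose that a positive semidefinite estimator reads at most $n$ samples and has bias at most $\frac12$ on $\mathcal P(\kappa,\tau)$. Then $n\ge(\tau-1)\ln(\kappa/3)$.*

*Proof.* By positivity, $\frac32\ge\mathbf E_{\mu_1}Y\ge(1-1/\tau)^n\,\mathbf E_{\mu_0}Y\ge e^{-n/(\tau-1)}\kappa/2$. ∎

Finally, nonnegative real weights cannot replace the complex ones.

**Theorem 6.3.** *Let $n\ge\tau$, and use any law of real weights $w\ge0$ in Definition 4.2. The law may depend on $n$, $\kappa$ and $\tau$. Then $\operatorname{bias}(Y_n)\ge\tau/(576n)$ under $\mu_1$ or under $\mu_2$.*

*Proof.* Let $T=n/\tau$. By the Laplace transform of a Poisson sum, the mean of $Y_n$ under $\mu_k$ is
$$y_k=\int_0^\infty e^{-\lambda t-f_k(t)}dt,\qquad f_k(t)=kT\,\mathbf E\big[1-e^{-tw(1-\lambda)/(kT)}\big].$$
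With $\zeta=e^{-tw(1-\lambda)/(2T)}$, Jensen's inequality gives $f_2-f_1=T\,\mathbf E(1-\zeta)^2\ge f_2^2/(4T)$. Therefore
$$y_1-y_2\ge\frac1{4T}\int_0^\infty f_2^2\,e^{-\lambda t-f_2}\,dt .$$

We may assume $\frac12\le y_2\le\frac32$, since otherwise the claim holds. The function $f_2$ is continuous, nondecreasing and concave, with $f_2(0)=0$. Because $\int_0^\kappa e^{-\lambda t-1}dt>\frac32$, there is a $t_0\le\kappa$ with $f_2(t_0)=1$. By concavity, $f_2\ge\frac12$ on $[t_0/2,\infty)$.

The integrand of $y_2$ is at most $1$ on $[0,t_0/2]$ and at least $e^{-2}$ on $[t_0/2,t_0]$. So the range $[t_0/2,\infty)$ contributes at least $y_2/(1+e^2)\ge\frac1{18}$ to $y_2$. It follows that $y_1-y_2\ge1/(288T)$. Both laws have $H^{-1}=1$, so one of the two biases is at least half of this gap. ∎

## References

[ABH17] N. Agarwal, B. Bullins, E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR* 18, 2017. arXiv:1602.03943.

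[ALL23] D. An, J.-P. Liu, L. Lin. Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. *Phys. Rev. Lett.* 131, 2023.

[BG15] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[BM13] F. Bach, E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*, 2013.

[BPKR26] J. Bohne, P. Polak, G. Kazantsev, D. Rosenberg. Your hypergradient is skewed: antithetic Neumann estimation for bilevel optimization. arXiv:2611.15895, 2026.

[DLDM21] M. Dereziński, Z. Liao, E. Dobriban, M. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

[DM19] M. Dereziński, M. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. *NeurIPS*, 2019.

[DWH22] M. Dereziński, M. Warmuth, D. Hsu. Unbiased estimators for random design regression. *JMLR* 23, 2022.

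[EM15] M. Erdogdu, A. Montanari. Convergence rates of sub-sampled Newton methods. *NeurIPS*, 2015.

[JLY24] S. Jin, N. Liu, Y. Yu. Quantum simulation of partial differential equations via Schrödingerization. *Phys. Rev. Lett.* 133, 2024.

[JT15] P. Jacob, A. Thiery. On nonnegative unbiased estimators. *Ann. Statist.* 43, 2015.

[LKPR11] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms* 38, 2011.

[Llo69] P. Lloyd. Exactly solvable model of electronic states in a three-dimensional disordered Hamiltonian: non-existence of localized states. *J. Phys. C* 2, 1969.

[LP17] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[NLLM25] C. Niu, Z. Liao, Z. Ling, M. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. *ICML*, 2025.

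[NP05] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 2005.

[PJ92] B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.

[Pol49] G. Pólya. Remarks on characteristic functions. *Berkeley Symposium on Mathematical Statistics and Probability*, 1949.

[RG15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63, 2015.

[Ste89] L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[ZP23] F. Zhang, M. Pilanci. Optimal shrinkage for distributed second-order optimization. *ICML*, 2023.

## A Remaining Proofs

### A.1 Proof of Lemma 4.1

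Let $\Theta=\frac14+\frac34E$, where $E$ is a standard exponential variable, so that $\mathbf E\Theta=1$. Define the law of $\rho$ by $\mathbf EF(\rho)=\mathbf E[\Theta F(1/\Theta)]$. Then $0<\rho\le4$, $\mathbf E\rho=1$, and
$$\psi(s):=\mathbf E(1-\rho s)_+=\mathbf E(\Theta-s)_+ .$$
It suffices to show that $\phi(s)=e^{|s|/2}\psi(|s|)$ is a characteristic function.

The function $\phi$ is even and continuous, and $\phi(0)=1$. It is integrable, because $\psi$ decays like $e^{-4s/3}$. So it is enough to check that its Fourier transform is nonnegative. For $z=-\frac12+i\xi$,
$$\int_0^\infty e^{-zs}\psi(s)\,ds=\frac{\mathbf Ee^{-z\Theta}-1+z}{z^2}=\frac{\frac34+J}{1+\frac34z},\qquad J=\frac{e^{-z/4}-1+z/4}{z^2}.$$
The candidate density of $\xi$ is therefore
$$p(\xi)=\frac1\pi\operatorname{Re}\frac{\frac34+J}{\frac58+\frac34i\xi}.$$

We have $J=\int_0^{1/4}g(s)e^{-i\xi s}ds$, where $g(s)=(\frac14-s)e^{s/2}$ decreases from $\frac14$ to $0$. Thus $|J|\le\frac1{16}$, and integration by parts gives $|\xi J|\le\frac12$. Hence
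$$\operatorname{Re}\Big[\big(\tfrac34+J\big)\big(\tfrac58-\tfrac34i\xi\big)\Big]\ge\tfrac58\cdot\tfrac{11}{16}-\tfrac34\cdot\tfrac12=\tfrac7{128}>0 .$$
So $p$ is a symmetric probability density with characteristic function $\phi$. For $w=\frac12+i\xi$ and $s\ge0$, we get $\mathbf Ee^{-sw}=e^{-s/2}\phi(s)=\psi(s)$. ∎
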